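# Plateau or Pause? The Drift Law of Model Collapse under a Fixed Compute Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Does keeping all past data protect generative models if each model can afford to train on only $m$ of the accumulated examples? Experiments with this *accumulate-subsample* workflow show test losses that level off, and have been read as evidence that collapse is avoided. We determine the long-run behavior of the workflow for maximum likelihood in regular parametric models. (a) The plateau is generically temporary. The fitted model follows an explicit vector field, built from the curvature of the model family, on the clock $(\log t)/m^2$, where $t$ is the generation. (b) The drift can erase the real signal. For every large fixed budget, logistic regression with standard Gaussian covariates in dimension at least four ends at chance-level test loss. (c) Wherever the field is nonzero, budgets $m_t$ keep all generations consistent exactly when $\sum_t 1/(t m_t^2)\to0$. The critical growth of compute is therefore $\sqrt{\log t}$. (d) In every regular model, a periodic correction of size $O(1/m)$ keeps the excess test loss at $O(1/m)$ forever, with a constant budget and no knowledge of which data are real.

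## 1 Introduction

Generative models now write part of their successors' training data. When each generation *replaces* the previous data with its own samples, errors compound and the models collapse (Shumailov et al., 2024). When data *accumulate* and each model trains on everything, errors can stay bounded (Gerstgrasser et al., 2024; Dey & Donoho, 2024; Barzilai & Shamir, 2025). That protection requires training sets that grow linearly with the number of generations.

Kazdan et al. (2024) asked whether it survives a cap on compute. In their *accumulate-subsample* workflow nothing is deleted, but each model sees a random subset of fixed size. They observed test losses that typically plateau across five task-settings, and proposed that this containment is a general phenomenon. Dey & Donoho (2024) saw the same plateau in a Gaussian limit. To our knowledge, no theorem has described what happens when the subset size is fixed and the number of generations grows. Appendix A discusses related work.

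The answer depends on a small effect. Generation $t$ has weight about $1/t$ in the pool. The variances contributed by successive generations are summable, but a systematic error is multiplied by $\log t$. One might expect the $O(1/m)$ bias of maximum likelihood to drive the process. That bias cancels once the fitted models are mixed in the pool. The motion comes from order $1/m^2$, where it also matters that the pool is a mixture of models and lies slightly outside the model family. We compute this term and control all the others over an infinite horizon.

Our contributions are:

1. A drift law for accumulate-subsample in every regular model, uniform over generations and nondecreasing budget schedules (Theorems 1 and 2).
2. Collapse of well-specified, unregularized logistic regression although no data are ever deleted (Theorem 3). We also show that nonzero drift is generic among softmax models (Proposition 4).
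3. A necessary and sufficient condition on the compute schedule (Theorem 6), and a correction that removes the need for growing compute (Theorem 7).

## 2 A Drift Law for Accumulate-Subsample

### 2.1 Models and Workflow

Let $\Theta\subset\mathbb R^d$ be a closed ball. Let $p_\theta$ be positive densities on an arbitrary sample space, with $\ell(\theta,x)=\log p_\theta(x)$ smooth in $\theta$ near $\Theta$. We call the model **regular** if distinct parameters give distinct distributions, the Fisher information $I(\theta)$ is positive definite on $\Theta$, and
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\ell(\cdot,X)\|_{C^k(\Theta)}^{\,j}<\infty\qquad\text{for all }j,k.$$
The moment condition is automatic on a finite sample space. It also holds for Gaussian families and for logistic regression with Gaussian covariates.

The pool starts with $n$ independent real examples from $p_{\theta^*}$, where $\theta^*$ is interior to $\Theta$. Fix budgets $m=m_1\le m_2\le\cdots$ with $m_t\le nt$. At generation $t\ge1$:

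1. Draw $m_t$ of the $nt$ pooled examples uniformly, either with or without replacement.
2. Compute their maximum likelihood estimate (MLE) $\hat\theta_t$ over $\Theta$.
3. Deploy $\theta_t=\hat\theta_t+\Delta_t\in\Theta$, where the optional, possibly random correction satisfies $|\Delta_t|\le\lambda/m_t$.
4. Add $n$ independent examples from $p_{\theta_t}$ to the pool.

Plain maximum likelihood is $\lambda=0$. The fixed-compute workflow has $m_t\equiv m$. Full accumulation is $m_t=nt$ without replacement.

Let $\mathbb E_t$ denote expectation given the history before the $t$-th subsample. We track the MLE $\bar\theta_t$ of the entire pool, which the learner never computes, and the excess test loss on real data,
$$\mathcal L_t=\mathbb E_t\,\mathrm{KL}(p_{\theta^*}\|p_{\theta_t}).$$

### 2.2 The Drift Field

Subscripts on $\ell$ denote parameter derivatives, and repeated indices are summed. Call coordinates **normal** at a point if $I=\mathrm{Id}$ and $\mathbb E[\ell_{ij}\ell_k]=0$ there. To obtain them, center and whiten the parameter, then substitute $\theta^k=u^k-\frac12\mathbb E[\ell_{ij}\ell_k]u^iu^j$. In normal coordinates put
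$$h_{ij}=\ell_{ij}+\delta_{ij},\qquad T_{ijk}=\mathbb E[\ell_i\ell_j\ell_k],$$
and define
$$V_i=\tfrac12\,\mathbb E[h_{jk}\,\ell_{ijk}]+\tfrac12\,T_{jkl}\,\mathbb E[h_{ij}\,\ell_k\ell_l].\tag{1}$$
This gives a smooth vector field $V$. Lemma 9 shows that it does not depend on the choice of normal coordinates.

The tensor $h$ measures departure from an exponential family. Its squared norm $\mathbb E[h_{ij}h_{ij}]$ is the squared statistical curvature of Efron (1975). For the family $\mathcal N(f(\theta),\mathrm{Id})$, formula (1) reads $V_i=\frac12f_{jk}\cdot f_{ijk}$, which is one quarter of the gradient of the squared curvature.

### 2.3 The Law

**Theorem 1.** *Fix a regular model, a compact $K\subset\operatorname{int}\Theta$, $\delta\in(0,1)$ and $\lambda_0\ge0$. There are $C$ and $m_0$ such that the following holds for every workflow with $\theta^*\in K$, $\lambda\le\lambda_0$ and $m\ge m_0$. Let $\sigma=\inf\{t:\bar\theta_t\notin K\}$. With probability at least $1-\delta$,*
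$$|\bar\theta_1-\theta^*|\le C/\sqrt m,\qquad \mathbb E_t|\theta_t-\bar\theta_t|^2\le C/m_t\quad\text{for all }t<\sigma,$$
*and, simultaneously for all integers $1\le s\le t\le\sigma$,*
$$\left|\bar\theta_t-\bar\theta_s-\sum_{k=s}^{t-1}\frac1{k+1}\left(\frac{V(\bar\theta_k)}{m_k^2}+\mathbb E_k\Delta_k\right)\right|\le\frac C{\sqrt m}+C\sum_{k=s}^{t-1}\frac{m_k^{-5/2}+\lambda m_k^{-3/2}}{k+1}.\tag{2}$$

The proof is in Appendices B and C. To state its main consequence, let $\varphi_\tau$ be the flow of $V$ and define the clock
$$\tau_t=\sum_{k<t}\frac1{(k+1)m_k^2}.$$

**Theorem 2.** *Let $\lambda=0$, and suppose $\varphi_\tau(\theta^*)$ is interior to $\Theta$ for $0\le\tau\le\bar\tau<\infty$. For each $\delta>0$ there are $C,m_0$, independent of $n$ and of the schedule, such that for $m\ge m_0$, with probability at least $1-\delta$,*
$$|\bar\theta_t-\varphi_{\tau_t}(\theta^*)|+\big|\mathcal L_t-\mathrm{KL}(p_{\theta^*}\|p_{\varphi_{\tau_t}(\theta^*)})\big|\le\frac C{\sqrt m}\qquad\text{whenever }\tau_t\le\bar\tau .$$
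*The same holds with $\bar\tau=\infty$ if the trajectory stays interior and converges to an interior zero of $V$ at which all eigenvalues of $DV$ have negative real part.*

The proof is in Appendix D. For a fixed budget, $\tau_t=(\log t+O(1))/m^2$. The excess loss is therefore small for $\exp(o(m^2))$ generations, which is consistent with the observed plateaus. If $V(\theta^*)\ne0$, it reaches a level independent of $m$ after $\exp(cm^2)$ generations. Increasing $n$ does not change this.

## 3 Model Collapse in Three Generative Modeling Settings

*Where does the drift take the model?* The proofs for this section are in Appendix E.

### 3.1 Model Collapse in Logistic Regression

An example is a pair $(x,y)$ with $x\sim\mathcal N(0,\mathrm{Id}_d)$ and $\Pr(y=1\mid x)=1/(1+e^{-\theta\cdot x})$. Each model labels newly drawn covariates. Let $\Theta$ be any closed ball centered at zero with $\theta^*$ in its interior.

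**Theorem 3.** *For $d\ge4$, we have $V(\theta)=-c_d(|\theta|)\,\theta$, where $c_d$ is continuous and strictly positive and $c_d(0)=(d+1)(d+2)$. Consequently, for every $\theta^*$ and $\delta>0$ there are $C,m_0$ such that plain maximum likelihood with any fixed budget $m\ge m_0$ satisfies, with probability at least $1-\delta$,*
$$\limsup_{t\to\infty}\Big(|\bar\theta_t|+\big|\mathcal L_t-\mathrm{KL}(p_{\theta^*}\|p_0)\big|\Big)\le C/\sqrt m.$$

The test cross-entropy of the labels thus ends within $C/\sqrt m$ of $\log2$, the loss of a fair coin. This is collapse in the literal sense adopted by Kazdan et al.: the model becomes useless. A larger fixed budget only postpones it.

### 3.2 Model Collapse in Language Modeling

Consider a minimal autoregressive model. At each step it emits a token $\mathtt a$ with probability $q$ and otherwise ends the text. The maximum length is two. The texts $\varnothing,\mathtt a,\mathtt{aa}$ have probabilities $1-q$, $q(1-q)$ and $q^2$.

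**Proposition 4.** *(a) For this model,*
$$V(q)=\frac{q(1-q)(1+2q-5q^2)}{(1+q)^5}.$$
*(b) Let $p_\theta(x)\propto e^{f(\theta,x)}$ on a finite set with at least $d+2$ elements. For Lebesgue-almost every choice of the Taylor coefficients of $f$ at $\theta^*$ through order three, $I(\theta^*)$ is positive definite and $V(\theta^*)\neq0$.*

The field in (a) attracts all of $(0,1)$ to the simple zero $q_\infty=(1+\sqrt6)/5\approx0.69$. Apply Theorem 2 on a compact subinterval of $(0,1)$ whose interior contains $q_\infty$ and the true value. Under a large fixed budget, the continuation probability ends within $O(m^{-1/2})$ of $q_\infty$, whatever its true value was.

### 3.3 Model Collapse in Gaussian Modeling

Exponential families have $h=0$. Gaussian linear regression with known noise variance and covariate law has $\ell_{ijk}=T_{ijk}=0$. In both cases $V=0$, so these standard test cases cannot reveal the drift above.

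Gaussian modeling is nevertheless sensitive to the estimator. Kazdan et al. specify the unbiased covariance, which differs from the MLE at order $1/m$.

**Proposition 5.** *Start with nondegenerate Gaussian data. At each generation, fit a Gaussian using the sample mean and unbiased covariance $\hat\Sigma_t$ of $n\ge2$ pooled examples drawn without replacement, and add $n$ samples from it. Then $\mathbb E\operatorname{tr}\hat\Sigma_t\asymp t^{1/n}\to\infty$.*

For $n=t=100$, the factor $t^{1/n}$ is below $1.05$, so this divergence looks like a plateau.

## 4 More Compute vs a Corrected Fit in Preventing Model Collapse

*How fast must the budget grow to protect every generation, and can a different estimator do without growth?* The proofs for this section are in Appendix D.

**Theorem 6.** *Let $\lambda=0$ and $V(\theta^*)\neq0$. Along any sequence of workflows with $m\to\infty$,*
$$\sup_{t\ge1}\mathcal L_t\to0\ \text{in probability}\quad\Longleftrightarrow\quad\tau_\infty=\sum_{t\ge1}\frac1{(t+1)m_t^2}\to0.$$
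*If $\tau_\infty=O(m^{-1/2})$, then $\sup_t\mathcal L_t=O_P(1/m)$, whether or not $V(\theta^*)$ vanishes.*

Take $m_t=\lfloor m(1+\log t)^\beta\rfloor$ with $0\le\beta\le1$. If $\beta>1/2$, every generation keeps the $1/m$ rate of training on $m$ real examples. If $\beta\le1/2$, then $\tau_\infty=\infty$, and the models of Sections 3.1 and 3.2 collapse as before.

**Theorem 7.** *Fix a regular model, and let $\operatorname{proj}$ be Euclidean projection onto $\Theta$.*

*(a) Let $U$ be a smooth vector field and deploy $\theta_t=\operatorname{proj}(\hat\theta_t+U(\hat\theta_t)/m_t)$. The conclusions of Theorems 2 and 6 hold with $V$ replaced by $U$ and with the clock $\sum_{k<t}1/((k+1)m_k)$.*

*(b) For every compact $K_0\subset\operatorname{int}\Theta$ and $\delta>0$ there are $\omega,C,m_0>0$ with the following property. Take $\theta^*\in K_0$ and a fixed budget $m\ge m_0$, and deploy*
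$$\theta_t=\operatorname{proj}\Big(\hat\theta_t-\tfrac1m\sin(\omega\sqrt m\,\hat\theta_t)\Big),$$
*with the sine applied coordinatewise. Then $\sup_{t\ge1}\mathcal L_t\le C/m$ with probability at least $1-\delta$.*

Part (a) covers mild shrinkage and the classical first-order bias correction. Where the MLE has nonzero first-order bias, removing that bias shortens the plateau from $\exp(cm^2)$ to $\exp(cm)$ generations. Part (b) uses a correction of the same size to build barriers, spaced at the scale of the estimation error, that the drift cannot cross.

## 5 Discussion

Accumulation controls the noise of recursive training. Under a fixed budget it leaves a systematic error, and for maximum likelihood the leading part of that error is the field (1). The resulting collapse can be complete. It is also very slow, and either polylogarithmic growth of compute or a small correction prevents it.

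Our theorems concern a fixed, identifiable, well-specified model with a large budget and no new real data. Their constants depend on the model, and they do not cover overparameterized networks. In low dimension, $\exp(cm^2)$ exceeds any practical horizon. The coefficient $(d+1)(d+2)$ in Theorem 3 suggests a much faster drift when $d$ is comparable to $m$, but we have not proved this.

## Appendix A. Related Work

The closest theory is that of Dey & Donoho (2024). They fix the generation, let the sample size grow, and obtain a Gaussian limit shared by linear and logistic regression. They study subsampling by simulating this limit. The field $V$ is invisible in that order of limits, and Theorem 3 shows that it distinguishes the two models.

Barzilai & Shamir (2025) prove consistency of iterative MLE under full accumulation when the batch size is polylogarithmic in the horizon. Their counterexamples use irregular families. We assume more derivatives than they do, allow subsampling, and place no restriction on the horizon. Bakshi & Chakraborty (2026), Hardt (2026) and Turgeman & Tirer (2026) analyze training on the whole pool with new real data. For the replace workflow, Xu et al. (2025) relate estimator bias to superlinear sample-size schedules, and Jangjoo et al. (2025) derive a diffusion for exponential families on the clock $t/m$.

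Several ingredients of our argument are classical. Marchi et al. (2024) apply the ODE method of stochastic approximation (Benaïm, 1999) to accumulating data distorted by sampling temperature. Slow motion along a manifold of equilibria appears in Katzenberger (1991). The first-order cancellation in Lemma 9 restates the known bias formula for the MLE (Cox & Snell, 1968; Amari, 1985), and the function $a_\theta$ below is the mixture mean curvature used in prediction by Komaki (1996). Stabilizing a continuum of states by discrete attractors, as in Theorem 7(b), is an idea from models of neural memory (Koulakov et al., 2002). Our additions are the second-order field (1), the infinite-horizon law (2), and their consequences.

## Appendix B. One Generation of Fitting: Mathematical Results and Proofs

### B.1 Setup

Constants in Appendices B and C depend only on the model, $K$ and $\lambda_0$, until $\delta$ enters in Section C.3.

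Let $\mathcal H$ be an $L^2$ Sobolev space on $\Theta$ of integer order greater than $d/2+10$, so that $\mathcal H\subset C^{10}(\Theta)$. Put $\Phi(x)=\ell(\cdot,x)\in\mathcal H$. Let $\Psi(x)$ list $\Phi(x)$, the scalar $\|\Phi(x)\|^6$, and all products of at most three derivatives of $\ell(\cdot,x)$, each of order at most four. Then $\Psi$ takes values in a Hilbert space $\mathcal E$, a finite sum of copies of $\mathcal H$ and $\mathbb R$. We identify a signed measure $\nu$ with $\int\Psi\,d\nu$ and write $\|\nu\|$ for its norm.

Regularity bounds all moments of $\|\Psi\|$ uniformly under the $p_\theta$. Each derivative of $p_\theta$ is $p_\theta$ times a polynomial in derivatives of $\ell$. Taylor's formula and Fubini's theorem therefore show that $\theta\mapsto p_\theta\in\mathcal E$ is smooth, and they justify the differentiations under integrals below.

Let $F(z)\in\Theta$ be a measurably chosen maximizer of $z\in\mathcal H$, and write $F(\nu)=F(\int\Phi\,d\nu)$. This is the MLE. The function $\mathbb E_\theta\Phi$ has its unique maximum at $\theta$, with Hessian $-I(\theta)$. By compactness and the implicit function theorem, there is $r_0\in(0,1]$ such that $F$ is $C^8$ with bounded derivatives within distance $2r_0$ of $\{\mathbb E_\theta\Phi:\theta\in K\}$. There,
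$$DF(z)[u]=-\big(\nabla^2z(F(z))\big)^{-1}\nabla u(F(z)).\tag{3}$$

We will use one elementary fact repeatedly. Suppose $G$ is bounded everywhere and has $j+1$ bounded derivatives on the ball of radius $r_0$ about $z$. Then its order-$j$ Taylor remainder at $z$ is $O(\|u\|^{j+1})$ for *every* increment $u$. Outside the ball, this follows by bounding $G$ and the polynomial separately.

For a measure $\nu$ of mass one, put $z=\int\Phi\,d\nu$, $u=\Phi(X)-z$ and $u'=\Phi(X')-z$. With $X,X'$ integrated independently against $\nu$, define
$$L_1G(\nu)=\tfrac12\mathbb E\,D^2G(z)[u,u],$$
$$L_2G(\nu)=\tfrac16\mathbb E\,D^3G(z)[u,u,u]+\tfrac18\mathbb E\,D^4G(z)[u,u,u',u'].$$

**Lemma 8.** *Let $g$ be a smooth map from $\Theta$ to a Hilbert space, and let $G=g\circ F$. Let $P$ be the empirical measure of $N$ points, within $r_0$ of some $p_\theta$ with $\theta\in K$. The empirical measure $\hat P$ of a subsample of size $m$ satisfies*
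$$\mathbb EG(\hat P)=G(P)+\frac{L_1G(P)}m+\frac{L_2G(P)}{m^2}+O(m^{-5/2}+N^{-1})$$
*and $\mathbb E|F(\hat P)-F(P)|^2=O(1/m)$. Moreover, $L_1G$ and $L_2G$ extend to $C^2$ functions with bounded derivatives on this neighborhood in $\mathcal E$.*

*Proof.* Put $\eta=\int\Phi\,d(\hat P-P)$. Since $\int\|\Phi\|^6dP\le C$, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|\eta\|^6\le Cm^{-3}$ for independent draws. Sampling without replacement cannot increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). So the bound holds for both schemes. It gives the mean-square claim and bounds the expected fourth-order Taylor remainder of $G$ by $Cm^{-5/2}$.

For independent draws, expanding $\eta$ shows that the expected Taylor polynomial is $G+L_1G/m+L_2G/m^2+O(m^{-3})$. Without replacement, each term in this expansion averages over distinct pool indices instead of all indices. At most four indices occur, so the excluded tuples are an $O(1/N)$ fraction. By Hölder's inequality, the average size of the terms with any given coincidence pattern is bounded. The total change is $O(1/N)$.

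Finally, differentiate (3). For $j\le4$, $D^jG(z)[u_1,\dots,u_j]$ is a sum of products $\prod_i\partial^{\alpha_i}u_i(F(z))$ with $|\alpha_i|\le4$. The coefficients are smooth in $F(z)$ and in the derivatives of $z$ at $F(z)$ through order five. Thus $L_1G$ and $L_2G$ are smooth functions of these quantities and of coordinates of $\int\Psi\,d\nu$ evaluated at $F(\nu)$. ∎

### B.2 Identifying the Field

Let $\Pi_\theta$ be the orthogonal projection in $L^2(p_\theta)$ onto the complement of $\operatorname{span}\{1,\ell_1,\dots,\ell_d\}$. With $I^{ij}$ the entries of $I^{-1}$, define
$$a_\theta=I^{ij}\,\Pi_\theta(\ell_{ij}+\ell_i\ell_j),\qquad g_\theta(\theta')=\mathbb E_{\theta'}\nabla\ell(\theta,X),\qquad b_j(\nu)=L_j(g_\theta\circ F)(\nu)\big|_{\theta=F(\nu)}.$$
Since $g_\theta(\theta')$ is jointly smooth, the proof of Lemma 8 shows that $b_1$ and $b_2$ are also $C^2$.

**Lemma 9.** *At every interior $\theta$,*
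$$b_1(p_\theta)=0,\qquad L_1(p_{F(\cdot)})(p_\theta)=\tfrac12a_\theta p_\theta,\qquad b_2(p_\theta)+\tfrac12Db_1(p_\theta)[a_\theta p_\theta]=I(\theta)V(\theta).$$

*Proof.* The function $a_\theta$ is invariant under reparameterization, and the $b_j$ transform as covectors. We may therefore use normal coordinates centered at the given point. Unmarked quantities are evaluated at $0$, and $g=g_0$. Note that $h_{ij}=\Pi\ell_{ij}$.

**Step 1: an exact identity for the MLE.** Write $g(\theta)=\Lambda(\theta)\theta$ with $\Lambda(\theta)=\int_0^1Dg(v\theta)\,dv$. In normal coordinates,
$$\Lambda_{jl}=\delta_{jl}+\tfrac12T_{jkl}\theta^k+O(|\theta|^2).$$
For small $\theta$ define the matrix
$$\kappa(\theta,\cdot)=\Big(\Pi_\theta\int_0^1\nabla^2\ell(v\theta,\cdot)\,dv\Big)\Lambda(\theta)^{-1}.$$
The coefficients of the scores subtracted by $\Pi_\theta$ here vanish at $0$, because $\mathbb E[\ell_{ij}\ell_l]=0$. Hence, at $0$,
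$$\kappa_{ij}=h_{ij},\qquad \Pi\,\partial_k\kappa_{ij}=\tfrac12\Pi\ell_{ijk}-\tfrac12T_{jkl}h_{il}.\tag{4}$$

By construction, $\kappa(\theta,\cdot)g(\theta)=-\Pi_\theta\nabla\ell(0,\cdot)$. So $\nabla\ell(0,x)$ equals $g(\theta)-\kappa(\theta,x)g(\theta)$ plus a linear combination of the scores at $\theta$. Integrate this against a signed measure $\nu$ of mass one near $p_0$, and take $\theta=F(\nu)$. The scores at $\theta$ integrate to zero, which leaves
$$\xi=S+A\xi,\tag{5}$$
where
$$\xi=g(F(\nu)),\qquad S=\int\nabla\ell(0,x)\,d\nu,\qquad A=\int\kappa(F(\nu),x)\,d\nu.$$
Here $S$ is linear in $\int\Phi\,d\nu$. The matrix $A$ is a $C^6$ function of $\int\Phi\,d\nu$, since $\kappa(\theta,x)$ is an affine functional of $\Phi(x)$.

**Step 2: derivatives of $A$ along the model.** Differentiating the identities $\int\kappa\,p_\theta=0$ and $\int\kappa\,\partial_lp_\theta=0$ gives
$$\mathbb E_\theta\partial_k\kappa=0,\qquad \mathbb E_\theta\partial_{kl}\kappa=-\mathbb E_\theta[\ell_l\,\partial_k\kappa]=\int\kappa\,\partial_{kl}p_\theta.$$
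Thus $A(p_\theta)=0$ and $DA(p_\theta)[u]=\kappa(\theta,X)$. Since $DF(p_\theta)[u]=I^{-1}\nabla\ell(\theta,X)$,
$$L_1A(p_\theta)=I^{kl}\big(\mathbb E_\theta[\ell_l\partial_k\kappa]+\tfrac12\mathbb E_\theta\partial_{kl}\kappa\big)=-\tfrac12\mathbb E_\theta[\kappa\,a_\theta].\tag{6}$$
Also, $L_1(A^2)(p_\theta)=\mathbb E_\theta[\kappa^2]$ and $L_1(A^3)(p_\theta)=0$.

**Step 3: the first-order term.** Put $\nu_\epsilon=(1+\epsilon a)p_0$. Since $a$ is orthogonal to the scores, $F(\nu_\epsilon)=0$ and $\xi(\nu_\epsilon)=0$ for small $\epsilon$. Applying $L_1$ to (5) gives
$$b_1(\nu_\epsilon)=A(\nu_\epsilon)\,b_1(\nu_\epsilon)+\int DA[u]\,D\xi[u]\,d\nu_\epsilon.$$
At $\nu_\epsilon$ we have $D\xi[u]=DF[u]=(\mathrm{Id}+O(\epsilon))\nabla\ell$, which integrates to zero, and
$$DA_{ij}[u]=h_{ij}-\epsilon\,\mathbb E[ah_{ij}]+\epsilon\,\mathbb E[a\,\partial_k\kappa_{ij}]\,DF_k[u].$$
Setting $\epsilon=0$ gives $b_1(p_0)_i=\mathbb E[h_{ij}\ell_j]=0$. It follows that $A(\nu_\epsilon)b_1(\nu_\epsilon)=O(\epsilon^2)$, and so
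$$Db_1(p_0)[ap_0]_i=\mathbb E\big[a\,(h_{ij}\ell_j+\partial_j\kappa_{ij})\big].\tag{7}$$

By the chain rule, $L_1(p_{F(\cdot)})(p_0)=\frac12\partial_{ii}p+(L_1F)_i\,\partial_ip$. Its density relative to $p_0$ has mean zero, and its inner product with the score is $b_1(p_0)=0$. This density therefore equals its projection under $\Pi$, which is $a/2$. The first two claims follow.

**Step 4: the second-order term.** For any $C^4$ functional $G$, the product rule and $S(p_0)=0$ give
$$L_2(S_jG)(p_0)=\tfrac12\mathbb E\big[\ell_j\,D^2G[u,u]\big]+\tfrac12\mathbb E\,D^3G\big[\partial_j\mathbb E_\theta\Phi,u,u\big]=\partial_j\,L_1G(p_\theta)\big|_{\theta=0}.$$
In the last equality, the derivative of the centering in $u$ contributes nothing because $\mathbb Eu=0$.

Iterating (5) yields $\xi=S+AS+A^2S+A^3S+A^4\xi$. The first term is linear and the last vanishes to fifth order at $p_0$, so $L_2$ annihilates both. Step 2 now gives
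$$b_2(p_0)_i=-\tfrac12\partial_j\mathbb E_\theta[\kappa_{ij}a_\theta]+\partial_k\mathbb E_\theta[\kappa_{ij}\kappa_{jk}].$$
Adding half of (7) cancels the derivatives of $p_\theta$ and $\kappa$ in the first term:
$$b_2(p_0)_i+\tfrac12Db_1(p_0)[ap_0]_i=\partial_k\mathbb E_\theta[\kappa_{ij}\kappa_{jk}]-\tfrac12\mathbb E[h_{ij}\,\partial_ja].\tag{8}$$

**Step 5: evaluation.** By (4), the first term on the right of (8) is
$$\mathbb E[\ell_kh_{ij}h_{jk}]+\tfrac12\mathbb E[\ell_{ijk}h_{jk}]-\tfrac12T_{jkl}\mathbb E[h_{il}h_{jk}]+\tfrac12\mathbb E[h_{ij}\ell_{jkk}]-\tfrac12T_{kkl}\mathbb E[h_{ij}h_{jl}].$$
For the second, write $a_\theta=I^{kl}(\ell_{kl}+\ell_k\ell_l)-c^l(\theta)\ell_l$, where $c^l(0)=T_{kkl}$. Since $\partial_jI^{kl}=-T_{jkl}$ at $0$,
$$\Pi\,\partial_ja=\Pi\big(-T_{jkl}(h_{kl}+\ell_k\ell_l)+\ell_{jkk}+2h_{jk}\ell_k-T_{kkl}h_{jl}\big).$$
The second term on the right of (8) is therefore
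$$\tfrac12T_{jkl}\mathbb E[h_{ij}h_{kl}]+\tfrac12T_{jkl}\mathbb E[h_{ij}\ell_k\ell_l]-\tfrac12\mathbb E[h_{ij}\ell_{jkk}]-\mathbb E[\ell_kh_{ij}h_{jk}]+\tfrac12T_{kkl}\mathbb E[h_{ij}h_{jl}].$$
Four pairs of terms cancel, and what remains is (1). ∎

## Appendix C. Infinitely Many Generations: Proof of Theorem 1

Let $P_t$ be the empirical measure of the pool and $B_t$ that of the batch drawn from $p_{\theta_t}$. With $\gamma_t=1/(t+1)$,
$$P_{t+1}=P_t+\gamma_t(B_t-P_t),\qquad\bar\theta_t=F(P_t).$$
We will show that the pool stays close to a slightly displaced copy of the model. Define
$$\pi_t(\theta)=\Big(1+\frac{a_\theta}{2m_t}\Big)p_\theta,\qquad R_t=P_t-p_{\bar\theta_t},\qquad W_t=P_t-\pi_t(\bar\theta_t),\qquad v_t=\frac1{m_t^2}+\frac\lambda{m_t}.$$
For $r\le r_0$ to be chosen, let $\rho$ be the first $t$ with $\bar\theta_t\notin K$ or $\|R_t\|>r$. The constants in Sections C.1 and C.2 do not depend on $r$.

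### C.1 One Step

Let $t<\rho$. Then
$$\|R_t\|\le\|W_t\|+C/m_t,\qquad\|R_t\|^2\le2r\|W_t\|+C/m_t^2.\tag{9}$$
Lemma 8 gives $\mathbb E_t|\theta_t-\bar\theta_t|^2\le C/m_t$. Put $Q_t=\|B_t-p_{\bar\theta_t}\|^2$ and $\zeta_t=B_t-\mathbb E_tB_t$. Since $n\ge m$,
$$\mathbb E_t\|\zeta_t\|^2\le\mathbb E_tQ_t\le C/n+C/m_t\le C/m.\tag{10}$$

By (3), the mean velocity $d_t=DF(P_t)[\mathbb E_tB_t-P_t]$ equals $J_t^{-1}\mathbb E_t\,g_{\bar\theta_t}(\theta_t)$, where $J_t=I(\bar\theta_t)+O(\|R_t\|)$. We have $g_\theta(\theta)=0$ and $Dg_\theta(\theta)=I(\theta)$. Lemma 8 therefore yields
$$\mathbb E_t\,g_{\bar\theta_t}(\theta_t)=\frac{b_1(P_t)}{m_t}+\frac{b_2(P_t)}{m_t^2}+I(\bar\theta_t)\mathbb E_t\Delta_t+O\Big(\frac{v_t}{\sqrt{m_t}}+\frac{\gamma_t}m\Big).$$
Expand $b_1$ to first order and $b_2$ to zeroth order about $p_{\bar\theta_t}$, using $R_t=W_t+a_{\bar\theta_t}p_{\bar\theta_t}/(2m_t)$. Lemma 9 and (9) give
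$$d_t=\frac{V(\bar\theta_t)}{m_t^2}+\mathbb E_t\Delta_t+O\Big(\frac{\|W_t\|}{m_t}+\frac{v_t}{\sqrt{m_t}}+\frac{\gamma_t}m\Big).\tag{11}$$
Next apply Lemma 8 to $g(\theta)=p_\theta$ and use the second identity of Lemma 9. Together with (11), this gives
$$\|\mathbb E_tB_t-\pi_t(\bar\theta_t)\|+|d_t|\le C\big(\|W_t\|/m_t+v_t+\gamma_t/m\big).\tag{12}$$
Finally, with $\zeta_t'=DF(P_t)\zeta_t$, Taylor expansion of $F$ gives
$$\bar\theta_{t+1}-\bar\theta_t=\gamma_td_t+\gamma_t\zeta_t'+O\big(\gamma_t^2(Q_t+\|R_t\|^2)\big).\tag{13}$$

### C.2 Contraction toward the Displaced Model

From the definitions,
$$W_{t+1}=(1-\gamma_t)W_t+\gamma_t\big(B_t-\pi_t(\bar\theta_t)\big)-\big[\pi_t(\bar\theta_{t+1})-\pi_t(\bar\theta_t)\big]+O(m_t^{-1}-m_{t+1}^{-1}).$$
Taylor expansion of $\pi_t\circ F$ shows that the square bracket is $\gamma_tD\pi_t(\bar\theta_t)(d_t+\zeta_t')$, up to a remainder of the same form as in (13).

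Put $\zeta_t''=\zeta_t-D\pi_t(\bar\theta_t)\zeta_t'$ for $t<\rho$, and set $\zeta_t'=\zeta_t''=0$ for $t\ge\rho$. Both sequences are martingale differences with second moments at most $C/m$. Define
$$M_t=\frac1t\sum_{k<t}\zeta_k'',\qquad Z_t=W_t-M_t.$$
Then $M_{t+1}=(1-\gamma_t)M_t+\gamma_t\zeta_t''$. By (9) and (12), for $t<\rho$,
$$\|Z_{t+1}\|\le(1-\gamma_t)\|Z_t\|+C\gamma_t(r+m^{-1})\|W_t\|+C\gamma_tv_t+C\gamma_t^2(Q_t+m^{-1})+C(m_t^{-1}-m_{t+1}^{-1}).$$
Choose $r$ and $m_0$ so that $C(r+m_0^{-1})\le1/2$. We obtain
$$\|Z_{t+1}\|\le(1-\gamma_t/2)\|Z_t\|+C\gamma_tv_t+e_t,\tag{14}$$
where
$$e_t=\gamma_t\|M_t\|+C\gamma_t^2(Q_t+m^{-1})+C(m_t^{-1}-m_{t+1}^{-1}).$$

### C.3 One Event for All Generations

Collect the random errors in
$$Y=|\bar\theta_1-\theta^*|+\|W_1\|+\sum_{t<\rho}e_t+\sup_t\|M_t\|+\sup_t\Big|\sum_{k<t}\gamma_k\zeta_k'\Big|.$$
Then $\mathbb EY\le C/\sqrt m$, for the following reasons.

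- The first two terms are at most $C\|P_1-p_{\theta^*}\|+C/m$, and $\mathbb E\|P_1-p_{\theta^*}\|^2\le C/n$.
- For the sum, use $\mathbb E\|M_t\|\le C/\sqrt{mt}$, the bound (10), and telescoping.
- The martingales $\sum_{k<t}\gamma_k\zeta_k'$ and $N_t=\sum_{k<t}\gamma_k\zeta_k''$ have second moments at most $C/m$, so Doob's inequality bounds their suprema. Summation by parts gives $\|M_t\|\le2\sup_k\|N_k\|$.

By Markov's inequality, $Y\le C/(\delta\sqrt m)$ with probability at least $1-\delta$. Work on this event, and let constants now depend on $\delta$.

Since $v_t\le v_1\le C/m$, induction in (14) gives $\|Z_t\|\le Y+C/m$ for all $t\le\rho$. Thus $\|R_t\|\le C/\sqrt m<r$ for all $t\le\rho$, once $m_0$ is large. It follows that $\rho=\sigma$.

Divide (14) by $m_t$ and use $m_{t+1}\ge m_t$. Summing gives, for $s\le t\le\sigma$,
$$\frac12\sum_{k=s}^{t-1}\gamma_k\frac{\|Z_k\|}{m_k}\le\|Z_s\|+Y+C\sum_{k=s}^{t-1}\gamma_k\frac{v_k}{m_k}.$$
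Since $\sum_{k<\rho}\gamma_k\|M_k\|\le Y$, we conclude that
$$\sum_{k=s}^{t-1}\gamma_k\frac{\|W_k\|}{m_k}\le\frac C{\sqrt m}+C\sum_{k=s}^{t-1}\gamma_k\frac{v_k}{m_k}.\tag{15}$$

Now sum (13) from $s$ to $t-1$ and substitute (11) and (15). The martingale term is at most $2Y$. The terms carrying $\gamma_k^2$ total at most $C/\sqrt m$. The remaining error is at most $C/\sqrt m+C\sum_k\gamma_kv_k/\sqrt{m_k}$, which is the right side of (2). The other two assertions were obtained above. ∎

## Appendix D. Flows, Budgets and Corrections: Proofs

We work on the event of Theorem 1. The function $\theta\mapsto\mathrm{KL}(p_{\theta^*}\|p_\theta)$ is smooth, with zero value and gradient at $\theta^*$. Hence, for $t<\sigma$,
$$|\mathcal L_t-\mathrm{KL}(p_{\theta^*}\|p_{\bar\theta_t})|\le C/\sqrt m,\qquad\mathcal L_t\le C\big(|\bar\theta_t-\theta^*|^2+1/m\big).\tag{16}$$

**Proof of Theorem 2.** Choose $K$ to contain a neighborhood of the closure of the trajectory. Extend $V$ from $K$ to a smooth compactly supported field on $\mathbb R^d$.

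On a window $s\le t\le\sigma$ with $\tau_t-\tau_s\le H$, the right side of (2) is at most $C(1+H)/\sqrt m$. The exact flow satisfies the same summed recursion with error $O(H/m^2)$, because each clock step is at most $m^{-2}$. The discrete Gronwall inequality gives
$$|\bar\theta_t-\varphi_{\tau_t-\tau_s}(\bar\theta_s)|\le C_H/\sqrt m.\tag{17}$$
Take $s=1$ and $H=\bar\tau$, and use $|\bar\theta_1-\theta^*|\le C/\sqrt m$. This proves the parameter bound for $t\le\sigma$. For large $m$, that bound places $\bar\theta_t$ in $K$, so no exit occurs while $\tau_t\le\bar\tau$. The loss bound follows from (16).

Now suppose the trajectory converges to a zero $\theta_\infty$ as in the statement. Since $D\varphi_\tau(\theta_\infty)=e^{\tau DV(\theta_\infty)}\to0$, there are $H$ and a ball about $\theta_\infty$ on which $\varphi_\tau$ is $\frac12$-Lipschitz for all $\tau\in[H,H+1]$. Use the finite-horizon result until the trajectory has permanently entered the concentric ball of half the radius.

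Divide the remaining generations into windows of clock length in $[H,H+1]$, with a shorter final window if $\tau_\infty<\infty$. By (17), the tracking errors at successive endpoints satisfy $x_{j+1}\le x_j/2+C/\sqrt m$. Errors within a window are at most $C(x_j+m^{-1/2})$. By induction, for large $m$, all errors are $O(m^{-1/2})$, the endpoints stay in the ball, and $\sigma=\infty$. ∎

**Proof of Theorem 6.** If $\tau_\infty\to0$, Theorem 2 and (16) give $\sup_t\mathcal L_t=O_P(\tau_\infty^2+1/m)$. This proves sufficiency and the rate.

Otherwise $\tau_\infty>2c>0$ along a subsequence. Decrease $c$ so that the trajectory stays interior until time $2c$ and $\varphi_c(\theta^*)\ne\theta^*$. This is possible because $V(\theta^*)\ne0$. Some generation $t$ has $|\tau_t-c|\le m^{-2}$. At that generation, $\mathcal L_t\to\mathrm{KL}(p_{\theta^*}\|p_{\varphi_c(\theta^*)})>0$ in probability. ∎

**Proof of Theorem 7(a).** The map $\theta\mapsto m_t(\operatorname{proj}(\theta+U(\theta)/m_t)-\theta)$ is bounded by $\sup|U|$. For large $m$ it equals $U$ on a fixed neighborhood of $K$. Hence $\mathbb E_t\Delta_t=U(\bar\theta_t)/m_t+O(m_t^{-3/2})$. The term $V/m_t^2$ is absorbed in this error. So (2) gives (17) for $U$ and the new clock, whose steps are at most $1/m$. The two preceding proofs then apply.

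**Proof of Theorem 7(b).** Choose $K$ with $K_0$ in its interior. Let $C_0$ be the constant in Theorem 1 for $\lambda_0=\sqrt d$. For $t<\sigma$, that theorem also gives $\mathbb E_t|\hat\theta_t-\bar\theta_t|^2\le C_1^2/m$. Neither constant depends on $\omega$. Set
$$\omega=\min\{1/(4C_1),\,1/(2C_0)\}.$$

The projection is active with conditional probability $O(1/m)$. Since the sine is 1-Lipschitz, each coordinate satisfies
$$\big|m\,\mathbb E_t\Delta_{t,i}+\sin(\omega\sqrt m\,\bar\theta_{t,i})\big|\le\tfrac14+O(1/m).$$
Choose an interval $[\alpha,\beta]$ of length $2\pi/(3\omega\sqrt m)>3C_0/\sqrt m$ on which $\sin(\omega\sqrt m\,\cdot)\ge1/2$, positioned so that
$$C_0\le\sqrt m\,(\alpha-\theta_i^*)\le C_0+2\pi/\omega.$$
For large $m$, we have $\mathbb E_k\Delta_{k,i}\le-1/(5m)$ whenever $\bar\theta_{k,i}\in[\alpha,\beta]$. This outweighs both $V_i/m^2$ and the $k$-th error term in (2). So over any run of steps taken from inside this interval, the coordinate rises by at most $C_0/\sqrt m$. Also by (2), any single step has size at most $2C_0/\sqrt m$.

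Suppose $t\le\sigma$ is the first time that $\bar\theta_{t,i}>\beta$. Let $s-1$ be the last earlier time at which the coordinate is at most $\alpha$. Such a time exists because $\bar\theta_{1,i}\le\alpha$. Then
$$\bar\theta_{t,i}\le\bar\theta_{s,i}+C_0/\sqrt m\le\alpha+3C_0/\sqrt m<\beta,$$
a contradiction. An interval on which the sine is at most $-1/2$ gives a lower barrier in the same way.

Thus $|\bar\theta_t-\theta^*|\le C/\sqrt m$ for all $t\le\sigma$. For large $m$ this forces $\sigma=\infty$, and (16) completes the proof. ∎

## Appendix E. The Three Settings: Calculations and Proofs

### E.1 Proof of Theorem 3

Let $w$ and $w'$ be the first and second derivatives of the logistic function at $\theta\cdot x$, and put $\tilde x=I^{-1/2}x$. In whitened coordinates, $\ell_{ij}=-w\tilde x_i\tilde x_j$ does not involve the label, so these coordinates are normal. We have
$$h_{ij}=\delta_{ij}-w\tilde x_i\tilde x_j,\qquad\ell_{ijk}=-w'\tilde x_i\tilde x_j\tilde x_k,\qquad T_{ijk}=\mathbb E[w'\tilde x_i\tilde x_j\tilde x_k].$$
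The two contributions of the Kronecker delta to (1) cancel. The whitened components of the field are therefore
$$2\tilde V_i=\mathbb E[ww'|\tilde x|^4\tilde x_i]-T_{jkl}\,\mathbb E[w^2\tilde x_i\tilde x_j\tilde x_k\tilde x_l].\tag{18}$$

By symmetry the field is radial, so take $\theta=re_1$ with $r>0$. Write $z=x_1$, $k=d-1$ and $f=z\tanh(rz/2)$, so that $zw'=-wf$. Put
$$Z=\mathbb Ew,\qquad\langle G\rangle=\mathbb E[wG]/Z,\qquad v=\langle z^2\rangle.$$
Then $I=\operatorname{diag}(Zv,Z,\dots,Z)$ and $|\tilde x|^2=(z^2/v+\chi_k^2)/Z$, with $\chi^2_k$ independent of $z$. Up to permutation, the only nonzero entries of $T$ are
$$T_{111}=-\frac{\langle fz^2\rangle}{v\sqrt{Zv}},\qquad T_{1jj}=-\frac{\langle f\rangle}{\sqrt{Zv}}\quad(j\ge2,\text{ no sum}).$$
Substituting in (18) and undoing the whitening gives $V(re_1)=-\mathcal S\,e_1/(2Z^2v)$, where
$$\mathcal S=\frac{\langle wfz^4\rangle}{v^2}+\left[\frac{2k\langle wfz^2\rangle}v-\frac{\langle fz^2\rangle\langle wz^4\rangle}{v^3}\right]+k\left[(k+2)\langle wf\rangle-\frac{3\langle f\rangle\langle wz^2\rangle}v\right].$$

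Both $w$ and $f/z^2$ decrease in $|z|$, so they have nonnegative covariance under any law of $z$. Reweighting $\langle\cdot\rangle$ by $z^2$ and by $z^4$ gives
$$\langle f\rangle\langle wz^2\rangle\le v\langle wf\rangle,\qquad\langle fz^2\rangle\langle wz^4\rangle\le\langle z^4\rangle\langle wfz^2\rangle.$$
The density of $z$ under $\langle\cdot\rangle$ is symmetric and log-concave. Every such density satisfies $\langle z^4\rangle\le6\langle z^2\rangle^2$ (Karlin et al., 1961). Both square brackets are thus nonnegative for $k\ge3$, and $\mathcal S>0$.

As $r\to0$, we have $w\to1/4$, $f/r\to z^2/2$ and $Z^2v\to1/16$. Dominated convergence gives
$$\mathcal S/r\to\tfrac18\big(15+(6k-9)+k(k-1)\big)=\tfrac18(d+1)(d+2).$$
This proves the claims about $c_d$. Every trajectory moves radially to $0$, and $DV(0)=-(d+1)(d+2)\mathrm{Id}$. Theorem 2 with $\bar\tau=\infty$ gives the remaining assertion. ∎

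### E.2 Proof of Proposition 4

(a) In one dimension and an arbitrary coordinate, put $\Gamma=\mathbb E[\ell''\ell']/I$, $h=\ell''+I-\Gamma\ell'$ and $T=\mathbb E[\ell'^3]$. Passing to normal coordinates and back turns (1) into
$$V=\frac1{2I^3}\Big(\mathbb E[h(\ell'''-3\Gamma\ell'')]+\frac TI\,\mathbb E[h\,\ell'^2]\Big).$$
Use the coordinate $u=\log\frac q{1-q}$, and write $w=dq/du=q(1-q)$. Let $N\in\{1,2\}$ be the number of sampling steps, so $\mathbb EN=1+q$. Then $\ell''=-Nw$ and $\mathbb E[N\ell']=w$. Using $I'=T+2\Gamma I$, we find
$$I=(1+q)w,\qquad\Gamma=-\frac w{1+q},\qquad\frac TI=\frac{w'}w-3\Gamma=\frac{1+2q-5q^2}{1+q}.$$
In particular, $\ell'''-3\Gamma\ell''=(T/I)\ell''$. Since $\ell''+\ell'^2=p''/p$,
$$\mathbb E[h(\ell''+\ell'^2)]=-ww'-\Gamma(\Gamma I+T)=\frac{2w^3}{1+q}.$$
The velocity of $u$ is therefore $(T/I)/(1+q)^4$. Multiplying by $w$ gives the velocity of $q$.

(b) For almost every choice of coefficients through order one, $I$ is positive definite and the range of $\Pi$ has dimension at least one. For almost every choice of second-order coefficients, $h_{ij}=\Pi f_{ij}$ is then not identically zero. Fix these coefficients and whiten the parameter.

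By (1), $V_1$ is an affine function of the third-order coefficients, with linear part $\frac12\mathbb E[h_{jk}f_{1jk}]$. Take $f_{ijk}$ to be the symmetrization of $\delta_{i1}h_{jk}$. This tensor is nonzero, because a product of nonzero polynomials is nonzero. The linear part then equals half its squared norm. So the affine function is nonconstant and its zero set is null. Fubini's theorem finishes the proof. ∎

### E.3 Proof of Proposition 5

Let $\bar x_t$ be the pool mean and $s_t$ the trace of the pool's unbiased covariance. Sampling without replacement gives
$$\mathbb E_t\operatorname{tr}\hat\Sigma_t=s_t,\qquad\mathbb E_t|\hat\mu_t-\bar x_t|^2=\Big(\frac1n-\frac1{nt}\Big)s_t.$$
The new batch has expected centered sum of squares $(n-1)s_t$. Its mean has expected squared distance $(\frac2n-\frac1{nt})s_t$ from $\bar x_t$. Splitting the total sum of squares within and between the old pool and the new batch gives
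$$(n(t+1)-1)\,\mathbb E_ts_{t+1}=\Big[(nt-1)+(n-1)+\frac{nt}{t+1}\Big(\frac2n-\frac1{nt}\Big)\Big]s_t.$$
Hence
$$\frac{\mathbb Es_{t+1}}{\mathbb Es_t}=1+\frac{t-2}{(t+1)(n(t+1)-1)}=1+\frac1{nt}+O(t^{-2}).$$
All the factors are positive, so their product is of order $t^{1/n}$. ∎
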